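# Limits of Experience Generalization under Exact Similarity: Regret Bounds for the Minimax-QS Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Minimax-QS algorithm spreads each experience of a Minimax-Q learner to similar states. This paper examines the most favourable case, in which spreading links only entries with the same optimal value, and shows that it can still ruin learning. We assign to each spreading pattern a *gain* $\rho\ge1$, which equals 1 exactly when the pattern is a partition.

Consider a greedy learner with optimistic initial values, a constant learning rate $\alpha$, and a table of $M$ cells that states may share. Let it play deterministic games with discount $\gamma<1$ in which no experience spreads to the very next state. If $\gamma\rho\le1$, its regret against any opponent is at most $M/\alpha$. If $\gamma\rho>1$, there is a game in which a stationary opponent forces linear regret forever, and the worst-case regret without an opponent is $2^{\Theta(M)}$.

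For every pattern other than a partition, we also construct undiscounted stochastic games with horizon $O(H)$ and $O(H^2)$ states. In them, the greedy learner has regret $e^{\Omega(H)}$ with high probability for every preset sequence of positive learning rates, whereas Minimax-Q with a constant rate has regret $O(H^2)$.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Markov games, Minimax-QS, spreading, state aggregation, regret, lower bounds.

## 1. INTRODUCTION

A reinforcement learner that updates one table entry per step needs many steps. Ribeiro, Pegoraro and Costa [11] proposed to speed up Littman's Minimax-Q [7] by applying each update, with a reduced weight, to similar entries as well. They proved that the resulting algorithm, Minimax-QS, converges if the spreading vanishes as fast as the learning rate. They observed faster early learning in a soccer game, and warned that a wrong similarity function can do harm.

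This suggests a stronger result: if the similarity is right, spreading could be left on and should only help. This paper shows that the suggestion is false, and determines how much of it survives.

A small example shows why. Take three entries of equal value. Let $y$ be linked to $z_1$ and to $z_2$, with no link between those two, and let the learning rate be 1. After $y$ is played, the opponent gives away one unit of reward. The estimates of both $z_1$ and $z_2$ become too high by $\gamma$. Correcting one does not correct the other, so the learner can be led into two mistakes, each costing almost $\gamma$. If $\gamma>1/2$, the opponent profits and can repeat the trick.

We measure this reuse of an experience by a number $\rho$. For a greedy, optimistically initialized learner with a constant rate, $\gamma\rho=1$ is the exact boundary between bounded and linear worst-case regret in deterministic games, under the conditions of Section 2.2 (Proposition 1). In undiscounted games, every pattern other than a partition can slow the greedy learner exponentially under any preset sequence of positive rates. With random exploration and standard decreasing rates, an opponent can mislead it forever (Proposition 2).

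Earlier analyses of spreading concern its limit. Under stationary sampling, Q-learning with fixed spreading converges to the fixed point of an averaged Bellman operator, which is the optimal one when the similarity is exact [12], [13]. Polynomial finite-time bounds are known for tables [6], [5], [8], and against an opponent [14]. The closest result is that of Dong, Van Roy and Zhou [4], who obtain polynomial regret for optimistic Q-learning on a *partition* into classes of equal optimal value. We show that such a bound fails for every 0/1 similarity relation that is not a partition. Polynomial bounds with overlapping neighbourhoods [3], [9], [2] are for model-based methods, and assume Lipschitz dynamics or true samples from the neighbours. We know of no earlier lower bound for spreading with exact similarity. The idea of counting how often each update is used later is due to Jin et al. [5], and the special behaviour of on-policy averaging over a partition was identified by Van Roy [16].

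## 2. SPREADING IN MARKOV GAMES

### 2.1 Markov Games

We consider finite alternating zero-sum games. In state $s_t$ the learner **A** picks $a_t$, and then the opponent **B** picks $\bar a_t$. Action sets may depend on the state. The *triple* $x_t=(s_t,a_t,\bar a_t)$ determines **A**'s reward $r_t$ and the law of the successor $s'_t$.

Normally $s_{t+1}=s'_t$. A move may also end the episode. In that case $s'_t$ has true and estimated value 0, and play restarts from the initial state. The discount is $\gamma\in(0,1]$, with $\gamma=1$ only for episodes of bounded length. The optimal values satisfy

$$Q^*(x_t)=r_t+\gamma\,\mathbb E[V^*(s'_t)\mid x_t],\qquad V^*(s)=\max_a\min_{\bar a}Q^*(s,a,\bar a).$$

A game is *noise-free* if $r_t+\gamma V^*(s'_t)=Q^*(x_t)$ always holds. Deterministic games are noise-free. A game is *one-player* if **B** never has a choice.

The *regret* is

$$R_T=\sum_{t<T}\big(V^*(s_t)-Q^*(x_t)\big).$$

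Mistakes of **B** count in **A**'s favour. For $\gamma=1$ and whole episodes, the expected regret is the shortfall of **A**'s total reward below the minimax value, as in [14]. For continuing games it is the expected $\gamma$-regret of [8], up to a bounded term.

### 2.2 Minimax-QS

Starting from $Q_0=0$, Minimax-QS updates every triple $x$ by

$$Q_{t+1}(x)=Q_t(x)+\alpha_t\,\sigma(x_t,x)\big[r_t+\gamma\hat V_t(s'_t)-Q_t(x)\big],\tag{1}$$

where $\hat V_t(s)=\max_a\min_{\bar a}Q_t(s,a,\bar a)$. The learner is *greedy* if $a_t$ attains the maximum in $\hat V_t(s_t)$. Ties may be broken arbitrarily.

A *pattern* is a function $g:L\times L\to[0,1]$ on a finite set $L$ of *positions*, with $g(z,z)=1$. It is a *partition* if it is the indicator of an equivalence relation.

The table has $M$ *cells*. Some are grouped into *blocks*, each a copy of $L$, and the rest are *isolated*. Each triple is stored in a cell, and several triples may share one. The spreading function $\sigma$ is given by $g$ within a block, equals 1 within a cell, and is 0 otherwise. In [11], a block consists of the triples that differ only in the opponent's square. Minimax-Q has one triple per cell and $g$ equal to the identity.

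We call a game, together with its assignment of cells, *admissible* if:

1. The similarity is **exact**: $Q^*(x)=Q^*(x')$ whenever $\sigma(x,x')>0$.
2. $-1\le Q^*\le0$, so that the initial table is optimistic.
3. $\sigma(x,x')=0$ whenever $x'$ is a triple at a possible successor of $x$.

Condition 3 holds if spreading stays within a stage of the episode. It can always be enforced by keeping separate tables for odd and even steps, as in [8].

## 3. THE GAIN OF A PATTERN

Fix a constant rate $\alpha\in(0,1]$. Suppose that position $y$ of a block is played, and that the next positions played in that block are $z_1,\dots,z_n$. When $z_i$ is played, the experience at $y$ has weight

$$\omega_i=\alpha\,g(y,z_i)\prod_{j<i}\big(1-\alpha\,g(z_j,z_i)\big)\tag{2}$$

in its estimate. The *gain* $\rho=\rho(g,\alpha)$ is the supremum of $\sum_i\omega_i$ over all $y$, $n$ and $z_1,\dots,z_n$.

**LEMMA 1.** *For every $\alpha\in(0,1]$:*

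*(a) $1\le\rho\le\max_y\sum_z g(y,z)$.*

*(b) If $g(z,z')=0$ for all distinct $z,z'\in I$, then $\rho\ge\sum_{z\in I}g(y,z)$ for every $y$.*

*(c) If $g$ is symmetric with values in $\{0,1\}$, then $\rho$ is the largest number of pairwise unlinked positions that are all linked to one position.*

*(d) $\rho=1$ if and only if $g$ is a partition.*

*Proof.* The $k$-th visit to $z$ contributes at most $\alpha g(y,z)(1-\alpha)^{k-1}$, which gives the upper bound in (a). Visiting each position of $I$ many times gives (b), and $I=\{y\}$ gives $\rho\ge1$.

For (c), the lower bound is (b). For the upper bound, select each visit independently with probability $\alpha$. Then $\omega_i$ is the probability that visit $i$ is selected, $z_i$ is linked to $y$, and no earlier selected visit is linked to $z_i$. The visits for which this happens are at distinct, pairwise unlinked positions.

For (d), a partition has gain 1 by (c). If some $g(y,z)=b$ lies in $(0,1)$, visit $y$ exactly $n$ times and then $z$ many times. The sum tends to $1-(1-\alpha)^n+b(1-\alpha b)^n$, which exceeds 1 for large $n$. If $g$ has values in $\{0,1\}$ and is not an equivalence, there are $y,z,z'$ with $g(y,z)=g(y,z')=1$ and $g(z,z')=0$. Many visits to $z$ followed by many to $z'$ give a sum close to 2. ∎

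The argument for (c) is the Caro–Wei argument for independent sets. Related inequalities are known for bandits with side observations [10] and for averaging operators [1].

## 4. A THRESHOLD FOR THE REGRET

Our first main result is the following.

**PROPOSITION 1.** *Fix a pattern $g$, a constant rate $\alpha\in(0,1]$ and a discount $\gamma<1$. Let **A** be greedy.*

*(a) Suppose $\gamma\rho\le1$. In every admissible game, against every opponent,*

$$\mathbb E R_T\le\frac M\alpha+\frac{T}{1-\gamma}\sqrt{2\alpha\ln(2MT^2)}.$$

*If the game is noise-free, then $R_T\le M/\alpha$ for all $T$. This last bound also holds when $\gamma=\rho=1$.*

*(b) Suppose $\gamma\rho>1$. There are an admissible deterministic game and a stationary deterministic opponent such that $R_T/T$ tends to a positive limit.*

*(c) Suppose $1<\gamma\rho'<\gamma\rho$. For each $H$ there is an admissible deterministic one-player game with $O(H)$ cells in which $R_T\ge\frac14(\gamma\rho')^H$ for all large $T$.*

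*(d) For any gain, every admissible noise-free one-player game has $R_T\le M(\alpha(1-\gamma))^{-M}$.*

In words, spreading is safe when discounting shrinks errors at least as fast as reuse multiplies them. By Lemma 1(d), only partitions are safe for all $\gamma<1$.

The games in (b) and (c) depend on $g$, $\alpha$ and $\gamma$, and they use shared cells. Those in (c) have exponentially many states. By (a), the same table with $g$ replaced by the identity has regret at most $M/\alpha$ on all of them.

### 4.1 Propagation of Errors

Write $e_t=Q_t-Q^*$, and set

$$\phi_t=\hat V_t(s_t)-V^*(s_t),\quad \psi_t=\hat V_t(s'_t)-V^*(s'_t),\quad \xi_t=r_t+\gamma V^*(s'_t)-Q^*(x_t).$$

Exactness turns (1) into

$$e_{t+1}(x)=\big(1-\alpha\sigma(x_t,x)\big)e_t(x)+\alpha\sigma(x_t,x)(\gamma\psi_t+\xi_t).\tag{3}$$

If step $t$ ends an episode, then $\psi_t=0$. Otherwise $\psi_t=\phi_{t+1}$, by condition 3. A greedy learner has $Q_t(x_t)\ge\hat V_t(s_t)$, so

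$$V^*(s_t)-Q^*(x_t)\le e_t(x_t)-\phi_t.\tag{4}$$

The max-min operation is monotone and commutes with adding constants. In a noise-free game, induction on (3) therefore keeps $e_t$, $\phi_t$ and $\psi_t$ in $[0,1]$. We call $\gamma\psi_t$ the *target error* of step $t$.

**LEMMA 2.** *Let the game be admissible and noise-free, let $C$ be a set of cells, and put $\theta=1-\alpha(1-\gamma)$. Suppose that $\psi_t\le\max_C e_t$ throughout some period. Then $\max_C e_t$ does not increase in that period. Over any stretch of it in which all cells of $C$ are played, this maximum is multiplied by at most $\theta$.*

*Proof.* Monotonicity follows from (3). Let $E$ be the maximum at the start of the stretch. All target errors in the stretch are at most $\gamma E\le\theta E$. Playing a cell brings its error to at most $(1-\alpha)E+\alpha\gamma E=\theta E$, and it stays at most $\theta E$ afterwards. ∎

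### 4.2 Scripted Games

We prescribe a value in $[-1,0]$ for each cell, and give every block cell the value $-1$. A *script* is a finite list of states, called *stages*, of three kinds:

- $F(z)$: nobody has a choice, and cell $z$ is played.
- $O(z,\Delta)$, an *offer*: **A** chooses between the block cell $z$ and an isolated *safe* cell of value $-1+\Delta$. There is one safe cell for each $\Delta$ used.
- $G$, a *gift*: **B** chooses between two isolated cells of values $-1$ and $0$, used nowhere else.

All moves of a stage lead to the next stage. The last stage either ends the episode or leads back to an earlier one. The reward of a move is the value of its cell minus $\gamma$ times the max-min value of the next stage. The prescribed values then solve the Bellman equation, so they are $Q^*$.

Choosing $z$ at an offer adds $\Delta$ to the regret. Choosing the cell of value 0 at a gift subtracts 1. Since all moves of a stage have the same successor, these amounts are simply differences in immediate reward.

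We separate stages by $F(o)$, where $o$ is an isolated cell of value $-1$. Every script begins with a *warm-up* that plays all safe cells in turn, many times, with $F(o)$ before and after each play. Apply Lemma 2 to $o$ and the safe cells, omitting the final $F(o)$. It shows that the warm-up makes the errors of the safe cells as small as we wish. The warm-up has no regret.

### 4.3 A Proof of the Threshold

**Part (a).** Let $Z_t(x)$ follow the recursion (3) with $Z_0=0$ and with the term $\gamma\psi_t$ removed. Unrolling (3) gives

$$e_t(x_t)=\pi_t\,e_0(x_t)+\gamma\sum_{i<t}\omega_{i,t}\,\psi_i+Z_t(x_t),$$

where

$$\pi_t=\prod_{j<t}\big(1-\alpha\sigma(x_j,x_t)\big),\qquad \omega_{i,t}=\alpha\sigma(x_i,x_t)\prod_{i<j<t}\big(1-\alpha\sigma(x_j,x_t)\big).$$

At the $k$-th play of a cell, $\pi_t\le(1-\alpha)^{k-1}$. Hence $\sum_t\pi_t\le M/\alpha$. By the definition of the gain, $\sum_{t>i}\omega_{i,t}\le\rho$ for every $i$. Put $\zeta=\max_{t<T,\,x}|Z_t(x)|$. Summing (4) yields

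$$R_T\le\frac M\alpha+T\zeta+\sum_{t<T}k_t\phi_t,\qquad -1\le k_t\le\gamma\rho-1.\tag{5}$$

In a noise-free game $\zeta=0$ and $\phi_t\ge0$, which gives $R_T\le M/\alpha$.

In general, $e_t(x)-Z_t(x)$ is a convex combination of $e_0(x)\ge0$ and the numbers $\gamma\psi_i$. By induction, $e_t$, $\phi_t$ and $\psi_t$ are at least $-\zeta/(1-\gamma)$ for $t<T$. Since $k_t\in[-1,0]$, inequality (5) gives

$$R_T\le M/\alpha+2T\zeta/(1-\gamma).$$

It remains to bound $\mathbb E\zeta$. Given the history up to $x_t$, the variable $\xi_t$ has mean zero and lies in an interval of length 1. Put $b=\alpha\sigma(x_t,x)\le\alpha$. For real $\lambda$, Hoeffding's lemma and convexity bound the conditional mean of $e^{\lambda Z_{t+1}(x)}$ by

$$e^{(1-b)\lambda Z_t(x)+b\alpha\lambda^2/8}\le e^{\lambda Z_t(x)}+e^{\alpha\lambda^2/8}.$$

Thus $\mathbb E e^{\lambda Z_t(x)}\le Te^{\alpha\lambda^2/8}$ for $t<T$. Summing over cells, times and signs gives $\mathbb Ee^{\lambda\zeta}\le2MT^2e^{\alpha\lambda^2/8}$. Jensen's inequality with the best $\lambda>0$ gives $\mathbb E\zeta\le\sqrt{\alpha\ln(2MT^2)/2}$, as required.

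**Part (b).** Choose $y,z_1,\dots,z_n$ with $\gamma\sum_i\omega_i>1$. Deleting a visit does not decrease the other weights, so we may assume that all $\omega_i>0$. Choose $\kappa<1$ with $\kappa\gamma\sum_i\omega_i>1$, and put $\Delta_i=\kappa\gamma\omega_i$.

Use one block, and a warm-up that brings all safe errors below $(1-\kappa)\gamma\min_i\omega_i$. After the warm-up the script repeats the loop

$$F(y),\ G,\ O(z_1,\Delta_1),\ F(o),\ \dots,\ O(z_n,\Delta_n),\ F(o).$$

This game is admissible. Let **B** always choose the cell of value 0 at $G$. The other cell is never played, so its estimate remains 0. Errors are nonnegative, so $\hat V_t(G)=0$, while $V^*(G)=-1$. Every play of $y$ at $F(y)$ therefore has target error $\gamma$.

Later target errors are nonnegative. By (2) and (3), the error of $z_i$ at the $i$-th offer is at least $\gamma\omega_i$. Its estimate then exceeds that of the safe cell, so **A** chooses $z_i$. The safe cells are never updated again. Each loop adds exactly $\sum_i\Delta_i-1>0$ to the regret.

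**Part (c).** Choose $y,z_1,\dots,z_n$ with positive weights and $\sum_i\omega_i\ge\rho'$. Use blocks $1,\dots,H$, indicated by superscripts. For $0<v\le1$, define lists of stages $S_h(v)$ recursively:

- $S_1(v)$ consists, for $i=1,\dots,n$, of $F(o),\,O(z_i^1,\Delta)$, where $\Delta$ is the power of 2 in $(v\omega_i/4,\,v\omega_i/2]$.
- For $h>1$, $S_h(v)$ consists, for $i=1,\dots,n$, of $F(o),\,F(y^{h-1}),\,F(z_i^h),\,S_{h-1}(\gamma v\omega_i)$.

The script is the warm-up, followed by $F(y^H),\,F(f),\,S_H(\gamma)$, after which the episode ends. Here $f$ is a new isolated cell of value $-1$. The game is admissible.

All offers have $\Delta>(\gamma\min_i\omega_i)^H/4$. So there are $O(H)$ safe cells, and $O(H)$ cells in all. Let the warm-up bring the safe errors below the smallest $\Delta$.

We claim the following for the first episode. If the last play in block $h$ before $S_h(v)$ was at $y^h$ and had target error at least $v$, then $S_h(v)$ has regret at least

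$$\tfrac14\,v\,\gamma^{h-1}\Big(\sum_i\omega_i\Big)^h.$$

Indeed, $S_{h-1}$ does not touch block $h$, so $z_i^h$ has error at least $v\omega_i$ when its turn comes. If $h=1$, this error is at least $2\Delta$. Hence **A** chooses $z_i^1$ and loses $\Delta>v\omega_i/4$, and the safe cells remain untouched. If $h>1$, the preceding play of $y^{h-1}$ has target error at least $\gamma v\omega_i$, and induction applies. Summing over $i$ proves the claim.

The cell $f$ has error 1 when first reached, so the claim applies to $S_H(\gamma)$. In a one-player game later steps cannot reduce the regret, and (c) follows.

**Part (d).** In a one-player game $\phi_t\le e_t(x_t)$. By condition 3, it follows that $\psi_t\le e_t(x_{t+1})$.

Define $N_0=0$ and $N_m=(N_{m-1}+1)/(1-\theta)$. Consider a time interval in which at most $m$ distinct cells are played, each with error at most $E$ at its start. We show by induction on $m$ that $\sum e_t(x_t)\le N_mE$ over the interval.

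Let $C$ be the set of cells played. Cut the interval into consecutive pieces, each ending as soon as it has played all of $C$. The last piece may be incomplete. Lemma 2 applies to every update of the interval except the last. So the errors in $C$ are at most $\theta^jE$ during piece $j=0,1,\dots$

Without its last step, a piece plays at most $m-1$ distinct cells. Piece $j$ thus contributes at most $(N_{m-1}+1)\theta^jE$, and summing over $j$ completes the induction. By (4), $R_T\le N_M\le M(1-\theta)^{-M}$. ∎

## 5. A LOWER BOUND FOR ARBITRARY LEARNING RATES

The games above were built for one learning rate. The next result gives a single family for all rates. It uses no shared cells, and it spreads only across states, as in the experiments of [11].

**PROPOSITION 2.** *Let $g$ be any pattern other than a partition. There is $c>0$, depending only on $g$, with the following property. For each $H$ there is an admissible noise-free game with $\gamma=1$, episodes of at most $H+2$ steps, and $O(H^2)$ triples, each in its own cell. In it **A** makes one binary choice per episode, and the wrong choice costs $1/2$. With $K=\lfloor e^{cH}\rfloor$:*

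*(a) Let **A** be greedy, with any deterministic rates $\alpha_t\in[0,1]$ such that $\alpha_0>0$. Against every opponent, with probability at least $1-4e^{-cH}$, **A** chooses wrongly in all of episodes $2,\dots,K$ and its regret after $K$ episodes is at least $(K-1)/2$.*

*(b) Let $g$ have values in $\{0,1\}$, and let **A** be greedy with the rates and bonuses of [5], [4]. That is, the $n$-th update of a cell uses the rate $(N+1)/(N+n)$ and adds $b/\sqrt n$ to the target, for a positive integer $N$ and some $b\ge0$. Estimates start at, and are capped at, a nonnegative level. Against every opponent, with probability at least $1-4e^{-cH}$, **A** chooses wrongly in all but at most $64b^2+1$ of the first $K$ episodes.*

*(c) Let $H$ be large. Let the deterministic rates $\alpha_t\in[0,1]$ be nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Let **A** choose uniformly at random with probability $\eta>0$, and greedily otherwise. Against one stationary opponent, almost surely, the greedy choice of Minimax-QS is eventually always wrong, while that of Minimax-Q is eventually always right.*

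For comparison, Proposition 1(a) shows that greedy Minimax-Q with a constant rate has regret $O(H^2/\alpha)$ in these games, against every opponent. Parts (a) and (b) include the optimal opponent, so they also hold for Markov decision processes. In [4] the bonus coefficient $b$ is polynomial in $H$ and $\ln K$, so the exceptional episodes in (b) are a vanishing fraction.

### 5.1 A Misjudged Coin

Let positions be drawn independently from a distribution $\mu$, and single out a position $\ell$. For $z$ in the support of $\mu$, define

$$u=\mu(\ell),\qquad m(z)=\sum_y\mu(y)g(y,z),\qquad \beta(z)=\frac{u\,g(\ell,z)}{m(z)},\qquad w=\sum_z\mu(z)\beta(z).$$

Position $\ell$ occurs with probability $u$, while $w$ is the average share of its experiences in the estimates that are read. For a partition the two numbers agree.

**LEMMA 3.** *If $g$ is not a partition, then $\mu$ and $\ell$ can be chosen so that $0<w<u<1$.*

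*Proof.* There are positions $p,q,\ell$ with

$$g(p,q)>0,\qquad g(q,\ell)>0,\qquad g(\ell,p)<1.$$

Suppose not. Taking $q=p$ would show that $g$ is symmetric with values in $\{0,1\}$, and the general case would show that it is transitive.

Clearly $\ell\ne p$. If $q=\ell$, replace $q$ by $p$, so that also $\ell\ne q$. Put masses $(1-u)(1-\epsilon)$, $(1-u)\epsilon$ and $u$ on $p$, $q$ and $\ell$, adding the first two if $p=q$. Bounding the terms of $w$ separately gives

$$\frac wu\le g(\ell,p)+\frac{\epsilon}{(1-\epsilon)g(p,q)}+\frac{u}{(1-u)\,\epsilon\,g(q,\ell)}.$$

Choose $\epsilon$ small, and then $u$ small. ∎

Let $P_u$ and $P_w$ be the binomial laws with $H$ trials and success probabilities $u$ and $w$. The set $J=\{j:P_u(j)>P_w(j)\}$ is an upper interval of $\{0,\dots,H\}$. With $c=(\sqrt u-\sqrt w)^2/4$, the usual Hellinger bound gives

$$P_w(J)+P_u(J^c)\le\sum_j\sqrt{P_u(j)P_w(j)}=\Big(\sqrt{uw}+\sqrt{(1-u)(1-w)}\Big)^H\le e^{-2cH}.\tag{6}$$

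### 5.2 A Counting Game

In the initial state **A** chooses between two isolated moves. *Stay* ends the episode with reward $-1/4$. *Enter* pays $+1/4$ and leads to block $(1,0)$.

There is a block $(h,j)$ for each layer $1\le h\le H$ and each count $0\le j<h$. It has one state for each position, and neither player has a choice there. On arrival at a block, the position is drawn from $\mu$. The count increases by one if that position is $\ell$, and play moves to the next layer with reward 0.

Layer $H$ is different. If the final count is in $J$, the episode ends with reward $-1$. Otherwise the reward is 0 and play moves to a state $s^\dagger$. There **B** ends the episode with a reward of its choice, $-1$ or $0$, through two isolated moves.

Every block triple has optimal value $-1$. Thus Enter is worth $-3/4$ and Stay is worth $-1/4$. The game is admissible and noise-free. By (6), an episode almost never reaches $s^\dagger$. We show that the learner values the blocks as if it almost always did.

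Consider an *auxiliary process* in which **A**'s choices are fixed in advance, and a move to $s^\dagger$ is replaced by ending the episode with reward 0. All updates then occur at deterministic times. For the $k$-th entered episode, let $D_{k,h}\in[0,1]$ be minus the estimate of the triple met in layer $h$, just before its update. Let $D_{k,H+1}$ be the indicator that the final count is in $J$.

**LEMMA 4.** *In the auxiliary process, $\mathbb E D_{k,1}\le P_w(J)$ for every $k$ and all deterministic rates. If $g$ has values in $\{0,1\}$, the same holds when each cell's rate is a function of its own number of updates.*

*Proof.* Let $\mathcal F_h$ be generated by the positions drawn in layers $1,\dots,h-1$ of all episodes. Define

$$U_h(j)=\Pr\big[j+\mathrm{Bin}(H+1-h,w)\in J\big].$$

This is nondecreasing in $j$. We show by backward induction that $\mathbb E[D_{k,h}\mid\mathcal F_h]\le U_h(j)$, where $j$ is the count of episode $k$ on reaching layer $h$. For $h=H+1$ there is equality.

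By (1), $D_{k,h}$ is a combination of the numbers $D_{k',h+1}$, over the earlier episodes $k'$ that passed through $(h,j)$. The weights are nonnegative, sum to at most 1, and are $\mathcal F_{h+1}$-measurable. Let $\Omega$ be the total weight of those episodes whose position in layer $h$ was $\ell$. The induction hypothesis gives

$$\mathbb E[D_{k,h}\mid\mathcal F_{h+1}]\le U_{h+1}(j)+\Omega\,\big(U_{h+1}(j+1)-U_{h+1}(j)\big).$$

Since $U_h(j)=(1-w)U_{h+1}(j)+wU_{h+1}(j+1)$, it suffices to prove that $\mathbb E[\Omega\mid\mathcal F_h]\le w$.

Given $\mathcal F_h$, the visits to the block occur at fixed times and have independent positions with law $\mu$. Let $\Omega_z$ be the total weight of experiences at $\ell$ in the estimate of position $z$. A visit at time $t$ changes its conditional mean $\bar\Omega_z$ to

$$(1-\alpha_t m(z))\,\bar\Omega_z+\alpha_t\,u\,g(\ell,z).\tag{7}$$

It starts at 0, so it never exceeds $\beta(z)$.

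For count-based rates and a 0/1 pattern, condition also on which visits update $z$. The weights are then fixed, and each such visit is at $\ell$ with probability $\beta(z)$. Again $\bar\Omega_z\le\beta(z)$.

The position of episode $k$ is an independent draw from $\mu$. Averaging over it gives the bound $w$. ∎

### 5.3 A Proof of the Lower Bound

**Part (a).** Condition on **A**'s first choice, and let the auxiliary process enter in all later episodes. Call an entered episode *good* if its final count is in $J$ and $D_{k,1}<1/4$. By Lemma 4, Markov's inequality and (6), an episode fails to be good with probability at most

$$P_u(J^c)+4P_w(J)\le4e^{-2cH}.$$

So the first $K$ entered episodes are all good with probability at least $1-4e^{-cH}$. Assume this event, and run the real process on the same positions.

The two processes agree as long as **A** makes the same choices, because $s^\dagger$ is not reached. Every target of Enter, namely $1/4-D_{k,1}$, is positive.

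If **A** first stays, the estimate of Stay becomes negative while that of Enter remains nonnegative. If **A** first enters, the estimate of Enter becomes and remains positive while that of Stay is 0. In both cases **A** enters in episodes $2,\dots,K$. Each such episode has regret $1/2$.

**Part (b).** The rates do not depend on the clock. We may therefore couple the episodes in which **A** enters, in order, with an auxiliary process that always enters. That process uses the same rates, zero initial values and no bonuses. The good event has the same probability bound as before.

On that event, every real block estimate is at least its auxiliary counterpart. Indeed, bonuses and larger initial values only raise estimates, and the cap is above all auxiliary estimates. Hence the estimate of Enter remains nonnegative.

By [5, Lemma 4.1], after $n\ge1$ updates the weights $\alpha_n^i$ of the successive targets sum to 1 and satisfy $\sum_i\alpha_n^i/\sqrt i\le2/\sqrt n$. The estimate of Stay after $n$ plays is thus at most $-1/4+2b/\sqrt n$. It is negative once $n>64b^2$, and Stay is not chosen again in the first $K$ episodes.

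**Part (c).** Let **B** always choose the reward 0 at $s^\dagger$. Then $\hat V_t(s^\dagger)=0$ forever.

We use a standard fact. Suppose that

$$X_{k+1}=(1-\lambda_k)X_k+\lambda_k(Y_k+\chi_k),$$

where $\lambda_k\in[0,1]$ and $Y_k$ are determined by the past, and $\chi_k$ is bounded with conditional mean zero. If $\sum\lambda_k=\infty$, $\sum\lambda_k^2$ is bounded by a constant, and $Y_k\to Y$, all almost surely, then $X_k\to Y$ almost surely. The case $Y_k=0$ is [15, Lemma 1], and the rest follows by linearity.

Let episode $k$ start at time $t_k$, and let $I_k$ indicate that **A** enters. Include this choice in the past. For $z$ in the support of $\mu$, the estimate of position $z$ in block $(h,j)$ has the above form with

$$\lambda_k=I_k\,\alpha_{t_k+h}\,\nu_{h,j}\,m(z).$$

Here $\nu_{h,j}>0$ is the probability that an entered episode visits the block. The term $Y_k$ combines the $\mu$-averaged estimates of blocks $(h+1,j)$ and $(h+1,j+1)$ with weights $1-\beta(z)$ and $\beta(z)$. For $h=H$, these averages are replaced by the constants $-U_{H+1}(j)$ and $-U_{H+1}(j+1)$.

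We have $\sum\lambda_k^2\le\sum\alpha_t^2$. Also $t_k+h\le k(H+2)$, and monotonicity gives $\sum_k\alpha_{k(H+2)}=\infty$. In every episode **A** enters with conditional probability at least $\eta/2$. The conditional Borel–Cantelli lemma then gives $\sum\lambda_k=\infty$ almost surely.

By backward induction, the $\mu$-averaged estimate of block $(h,j)$ tends to $-U_h(j)$. In the same way, the estimate of Enter tends to $1/4-P_w(J)$ and that of Stay tends to $-1/4$. If $e^{-2cH}<1/2$, then (6) shows that Enter is eventually always preferred.

For Minimax-Q the same argument applies with $w$ replaced by $u$ in the definition of $U_h$. The estimate of Enter tends to $1/4-P_u(J)<-1/4$, so Stay is eventually always preferred. ∎

The last limit is the true expected return of Enter against this opponent, and it is at most $-3/4+e^{-2cH}$. So the loss in (c) is real. The result is consistent with [11], because the spreading does not vanish and one move of **B** is never played.

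For $\gamma<1$, multiply the reward of move $i=0,\dots,H+1$ of each episode by $\gamma^{H+1-i}$. This rescales values and estimates layer by layer, and leaves all decisions in (a) and (c) unchanged. The cost of each wrong choice becomes $\gamma^{H+1}/2$.

## 6. THE PATTERNS OF THE SOCCER DOMAIN

The experiments in [11] use $\gamma=0.9$ and $g=\tau^d$, where $d$ is the number of moves between two squares of the opponent. Spreading is cut off beyond chessboard distance 1 or 2, and $\tau$ is either fixed at 0.7 or decreased from that value. We apply our results to these patterns, with **A** standing in an end column. The conclusions concern worst-case games that use the patterns, and not the soccer game itself.

**Constant spreading.** With cutoff 1, the four diagonal neighbours of a square are pairwise unlinked. Lemma 1(b) gives $\rho\ge4\tau^2$, which is $1.96$ for $\tau=0.7$.

With cutoff 2, take the corners of a $4\times4$ subboard and let $y$ be one of its inner squares. This gives $\rho\ge\tau^2(1+\tau)^2$, which exceeds $1.41$ for $\tau=0.7$.

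Both patterns therefore have $\gamma\rho>1$ at every constant learning rate. On the other hand, Lemma 1(a) gives $\rho\le(1+2\tau+2\tau^2)^2$ for both, so $\gamma\rho\le1$ whenever $\tau\le0.026$.

**Decreasing spreading.** The proof of Proposition 2(a) also allows a preset pattern that changes with time. Recursion (7) needs only fixed numbers $\beta(z)$ such that $u\,g(\ell,z)\le\beta(z)m(z)$ at every step, with $w=\sum_z\mu(z)\beta(z)<u$.

Suppose that $0<\tau\le\tau_t\le0.7$ for $t<K(H+2)$. Let $\mu$ be supported on two adjacent squares $p$ and $\ell$, with $u=\tau/10$. We may take $\beta(p)=0.7u/(1-u)$ and $\beta(\ell)=0.1$. Then $w=0.8u$ and $c\ge\tau/4000$.

Hence, for $K\le e^{\tau H/4000}$, the greedy learner errs in all of episodes $2,\dots,K$ with probability at least $1-4e^{-\tau H/4000}$. Turning the spreading off later does not recover these episodes.

The scale $\tau\approx1/H$ cannot be improved. For constant $\tau$ and $\alpha$, inequality (5) gives $R_T\le M/\alpha+(\rho-1)T$ in admissible noise-free games. Beyond the initial term, this is a loss of $O(\tau H)$ per episode of length $O(H)$.

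## 7. CONCLUSION

An exact similarity function is not enough to make Minimax-QS safe. For a greedy, optimistically initialized learner with a constant rate, in admissible deterministic games, the condition is exactly $\gamma\rho\le1$. In undiscounted games, any pattern other than a partition can cause an exponential slowdown that no preset sequence of positive rates removes.

The obstacle lies in the update rule, since an exact pattern can be replaced by the partition into its connected components, which is still exact. Our results do not cover general learning rates that adapt to the whole history. It remains open whether such rates can limit the reuse of each experience while keeping the benefits of overlapping neighbourhoods.
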